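# On finite convergence of integral lattice-free closures

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a rational polyhedron $P\subseteq\mathbb R^{m+n}$, possibly unbounded, with $m\ge1$ integer variables and mixed integer hull $P_I$. Del Pia and Weismantel proved that finitely many rounds of cuts from integral lattice-free polyhedra turn $P$ into $P_I$. We give a short proof that needs only Meyer's theorem, the Hermite normal form, and basic facts on polyhedra. Inequalities that are strict on $P_I$ are derived with a quadratic potential, adapting an argument of Bhardwaj and Narayanan for the pure integer case. The remaining inequalities are reduced to these by an induction on faces and two applications of Farkas' lemma. The same arguments show that the split closures of $P$ converge to $P_I$, and that only the last $m-1$ rounds need cuts other than split cuts.

**Keywords** Cutting planes · Finite convergence · Lattice-free polyhedra · Mixed integer programming · Split closure

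**Mathematics Subject Classification** 90C10 · 90C11

## 1 Introduction

A basic question about a family of cutting planes is whether it produces the convex hull of the feasible points in finitely many rounds. For pure integer programs with rational data, Chvátal [3] and Schrijver [11] showed that Gomory cuts do. Continuous variables call for stronger cuts, and to describe them we need some terminology.

We write the points of $\mathbb R^{m+n}$ as $z=(x,y)$, with $x\in\mathbb R^m$ and $m\ge 1$, and call $z$ *$x$-integral* if $x\in\mathbb Z^m$. The *mixed integer hull* $P_I$ of a polyhedron $P$ is the convex hull of its $x$-integral points. The following classical result is due to Meyer [9]; see also [4, Theorem 4.30].

**Theorem 1** *If $P$ is a rational polyhedron, then so is $P_I$. If moreover $P_I\neq\emptyset$, then $P$ and $P_I$ have the same recession cone, and hence an affine function that is bounded above on $P_I$ is bounded above on $P$.*

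A polyhedron $L\subseteq\mathbb R^m$ is *integral* if it is the convex hull of its integral points, and *lattice-free* if none of these lies in its relative interior. Both properties hold for a *split*, that is, a set $\{x:\beta\le ax\le\beta+1\}$ where $\beta\in\mathbb Z$ and $a\in\mathbb Z^m$ has coprime entries.

Let $K\subseteq\mathbb R^{m+n}$ and let $f$ be an affine function. The inequality $f\le0$ is an *integral lattice-free cut* for $K$ if some full-dimensional integral lattice-free polyhedron $L\subseteq \mathbb R^m$ satisfies

$$
x\in\operatorname{int}L\qquad\text{for all }(x,y)\in K\text{ with }f(x,y)>0 .
$$

It is a *split cut* if $L$ can be chosen to be a split. These are the usual disjunctive definitions, stated in terms of the points that are cut off. Lower-dimensional sets $L$, which are allowed in [7], yield only inequalities that are already valid for $K$.

The points satisfying all integral lattice-free cuts for $K$ form the *integral lattice-free closure* $\mathcal L(K)$, and those satisfying all split cuts form the *split closure* $\mathcal S(K)$. Both operators preserve inclusion. Their iterates $\mathcal L^i(P)$ and $\mathcal S^i(P)$ are decreasing sequences of convex sets that start at $P$, and

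$$
P_I\subseteq\mathcal L^i(P)\subseteq\mathcal S^i(P)\qquad\text{for all } i\in\mathbb N .
$$

Cook et al. [5] showed that the split closures of a rational polytope may never reach $P_I$. Owen and Mehrotra [10] proved that they nevertheless converge to it. Del Pia and Weismantel [7, Theorem 4] then established the theorem that concerns us here: for every rational polyhedron $P$, some $\mathcal L^k(P)$ equals $P_I$. They also proved that $\mathcal L(P)$ is a polyhedron, a separate result that we neither use nor reprove. Averkov [1] described the intersection of the iterated closures of line-free convex sets, and Del Pia [6] characterized the inequalities of finite rank for any family of lattice-free polyhedra that contains the splits.

Most of the proof in [7] is spent on extending the theorem of Owen and Mehrotra to unbounded polyhedra. That part is an induction on dimension which relies on the bounded case, the polyhedrality of the split closure, a calculus of Hausdorff limits, and theorems of Blaschke and Straszewicz. The limit is then used to extend a lemma of Jörg [8], and an induction on the faces of $P_I$ finishes the proof.

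Our proof needs neither limits of sets nor the polyhedrality of any closure. In Sect. 2 we treat the inequalities that are strict on $P_I$, by showing that each split round lowers a bound on one quadratic function by a fixed amount. This device, including the convexity argument that handles points far from the cut, is due to Bhardwaj and Narayanan [2]. They combine a logarithmic potential with a transference theorem to bound the split rank of pure integer polyhedra. Since we ask only for finiteness, a squared norm and coordinate splits suffice.

In Sect. 3 we prove the theorem of Del Pia and Weismantel in full. From [7] we keep the induction on faces by tilting, the distinction between faces with and without a lattice-free projection, and the cylinder over such a projection. A single vector of Farkas multipliers takes the place of the extension of Jörg's lemma. Two elementary lemmas are proved in Sect. 4.

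As in [7], all polyhedra, affine functions and cuts are rational. Admitting irrational cuts can only shrink the closures, which still contain $P_I$, so the results hold under that convention too. We write $\operatorname{proj}_x$ for the projection onto the $x$-variables and $\|\cdot\|$ for the Euclidean norm, and we set $\dim\emptyset=-1$.

## 2 Infinite convergence

The aim of this section is to derive, with split cuts alone, the inequalities that are strict on $P_I$.

A *unimodular change of coordinates* is an affine bijection of the $x$-space that maps $\mathbb Z^m$ onto itself. Such a change commutes with $\mathcal S$, with $\mathcal L$, and with taking the mixed integer hull, so we may apply one at any time.

**Observation 1** *Every rational linear subspace of $\mathbb R^m$ can be mapped, by a linear unimodular change of coordinates, onto any coordinate subspace of the same dimension.*

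*Proof* Write the subspace as $\{x:Ax=0\}$ with $A$ of full row rank. By the Hermite normal form [12, Corollary 4.3b], there is a unimodular matrix $U$ with $AU=[B\ \ 0]$ and $B$ nonsingular. Apply $U^{-1}$ and permute the coordinates. $\square$

The next lemma is all that unboundedness requires. It is a standard argument (compare [2, Lemma 1] and [7, Lemmas 7 and 9]), and we prove it in Sect. 4.

**Lemma 2** *Let $D\subseteq\mathbb R^m$ be a nonempty rational polyhedron without integral points. After a unimodular change of coordinates, there is $d\geq 1$ such that the projection of $D$ onto the first $d$ coordinates is a polytope without integral points.*

**Theorem 2** *Let $P$ be a rational polyhedron, and let $f$ be a rational affine function that is bounded above on $P$ and negative on $P_I$. Then $f\le0$ is valid for $\mathcal S^k(P)$ for some $k\in\mathbb N$.*

*Proof* Since $P_I$ is a polyhedron, we can scale $f$ so that $f<-1$ on $P_I$. Then

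$$
Q:=\{z\in P: f(z)\ge-1\}
$$

has no $x$-integral point. If $Q=\emptyset$, take $k=0$. Otherwise apply Lemma 2 to $\operatorname{proj}_xQ$ and put $u(z):=(x_1,\dots,x_d)$, so that $T:=u(Q)$ is a rational polytope without integral points.

As $T$ is compact, there are rational numbers $\rho,\delta>0$ such that every $w\in T$ has a coordinate at distance at least $\rho$ from $\mathbb Z$, and satisfies $\delta\|w\|^2\le1$. Define

$$
\Phi(z):=f(z)+\delta\|u(z)\|^2,\qquad \eta:=\delta\rho^2 .
$$

Note that $f\le\Phi\le f+1$ on $Q$.

**Claim 1** *Let $K=\mathcal S^i(P)$ for some $i$, and let $\mu\ge0$ be rational. If $\Phi\le\mu+\eta$ on $K\cap Q$, then $\Phi\le\mu$ on $\mathcal S(K)\cap Q$.*

*Proof of Claim* Fix a rational point $w\in T$. The function

$$
g(z):=\Phi(z)-\delta\|u(z)-w\|^2
$$

is affine, because the quadratic terms cancel. Hence $C:=\{z\in K:g(z)>\mu\}$ is convex. A point $z\in K$ with $f(z)=-1$ lies in $Q$ and has $g(z)\le\Phi(z)\le0\le\mu$, so it is not in $C$. By convexity, $C$ is therefore either disjoint from $Q$ or contained in $Q$.

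In the first case, $g\le\mu$ holds on $K\cap Q$. In the second case, every $z\in C$ satisfies

$$
\delta\|u(z)-w\|^2=\Phi(z)-g(z)<\eta ,
$$

that is, $\|u(z)-w\|<\rho$. Choose $j$ such that $w_j$ is at distance at least $\rho$ from $\mathbb Z$. Then $\lfloor w_j\rfloor<x_j<\lfloor w_j\rfloor+1$ on $C$, so $g\le\mu$ is a split cut for $K$.

In both cases, every $z\in\mathcal S(K)\cap Q$ satisfies $\Phi(z)\le\mu+\delta\|u(z)-w\|^2$. The rational points are dense in $T$, so we may let $w$ tend to $u(z)$. $\diamond$

Since $f$ is bounded above on $P$, there is $k\in\mathbb N$ with $\Phi\le k\eta$ on $Q$. Applying Claim 1 with $\mu=(k-1)\eta,\dots,\eta,0$ gives $f\le\Phi\le0$ on $\mathcal S^k(P)\cap Q$. On the rest of $\mathcal S^k(P)$ we have $f<-1$. $\square$

Although we do not need it later, the convergence theorem of [7, Theorem 2] follows at once.

**Corollary 1** *For every rational polyhedron $P$ and rational $\epsilon>0$, there is $k\in\mathbb N$ with $\mathcal S^k(P)\subseteq P_I+[-\epsilon,\epsilon]^{m+n}$.*

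*Proof* If $P_I=\emptyset$, apply Theorem 2 to $f\equiv1$. Otherwise the right-hand side is a rational polyhedron that contains $P_I$ in its interior. By Theorem 1, each of its finitely many facet inequalities satisfies the hypotheses of Theorem 2. $\square$

## 3 Finite convergence

We turn to the inequalities that touch $P_I$. The only additional tool is the following form of Farkas' lemma, whose derivation is also in Sect. 4.

**Lemma 3** *Let $R$ be a rational polyhedron and let $g,h_1,\dots,h_s$ be rational affine functions. Suppose that $\{z\in R:h_1(z)=\dots=h_s(z)=0\}$ is nonempty and that $g\le0$ on this set. Then there are $\lambda_1,\dots,\lambda_s\in\mathbb Q$ such that $g\le\sum_i\lambda_ih_i$ on $R$.*

**Theorem 3** (Del Pia and Weismantel [7]) *If $P\subseteq\mathbb R^{m+n}$ is a rational polyhedron, then $\mathcal L^k(P)=P_I$ for some $k\in\mathbb N$.*

*Proof* If $P_I=\emptyset$, apply Theorem 2 to $f\equiv1$. Assume now that $P_I\ne\emptyset$. Since $P_I$ is described by finitely many rational inequalities, it suffices to show that each rational inequality $f\le0$ valid for $P_I$ is valid for some $\mathcal L^k(P)$. Put

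$$
F:=\{z\in P_I:f(z)=0\},\qquad G:=\operatorname{proj}_xF,\qquad C_k:=\{z\in\mathcal L^k(P):f(z)>0\}.
$$

The face $F$ is the convex hull of its $x$-integral points, so $G$ is an integral polyhedron.

We use induction on $\dim G$. If $G=\emptyset$, then $f$ is negative on $P_I$ and, by Theorem 1, bounded above on $P$, so Theorem 2 applies. Let $G\neq\emptyset$. We will place $\operatorname{proj}_xC_k$, for some $k$, in the interior of an integral lattice-free polyhedron. Then $f\le0$ is a cut for $\mathcal L^k(P)$, and so is valid for $\mathcal L^{k+1}(P)$.

**Claim 2** *Let $g$ be a rational affine function of $x$ that is nonpositive on $G$ and not identically zero on $G$. Then $g<0$ on $C_k$ for all large $k$.*

*Proof of Claim* By Lemma 3, there is $\lambda\in\mathbb Q$ with $g\le\lambda f$ on $P_I$. Let $\tau:=|\lambda|+1$. On $P_I$, both terms on the right of

$$
g+\tau f=(g-\lambda f)+(\tau+\lambda)f
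$$

are nonpositive. Hence $g+\tau f\le0$ is valid for $P_I$, and it is tight exactly where $f=g=0$. Its face projects onto $\{x\in G:g(x)=0\}$, which has smaller dimension than $G$. By induction, $g+\tau f\le0$ is valid for $\mathcal L^k(P)$ for all large $k$. On $C_k$ this gives $g\le-\tau f<0$. $\diamond$

*Case 1: $G$ is lattice-free.* Translate an integral point of $G$ to the origin. By Observation 1, we may then assume that $G=G'\times\{0\}^{m-d}$, where $G'\subseteq\mathbb R^d$ is full-dimensional, integral and lattice-free. The polyhedron $L:=G'\times\mathbb R^{m-d}$ has the same three properties. Each of its facet inequalities $g\le0$ is valid for $G$ and strict on the relative interior of $G$. By Claim 2, all of them are strict on $C_k$ for large $k$. Thus $\operatorname{proj}_xC_k\subseteq\operatorname{int}L$.

*Case 2: the relative interior of $G$ contains an integral point $v$.* The set $\{(x,y)\in P:x=v\}$ is nonempty and contained in $P_I$, so $f\le0$ on it. By Lemma 3, there is $a\in\mathbb Q^m$ with

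$$
f(x,y)\le a(x-v)\qquad\text{for all }(x,y)\in P. \tag{1}
$$

If $a=0$, then $f\le0$ is already valid for $P$. Otherwise, scale $f$ and $a$ by the same positive factor so that $a$ has coprime integer entries.

By (1), we have $ax>av$ on every $C_k$, and $ax\ge av$ on $G$. As $v$ lies in the relative interior of $G$, the latter forces $ax=av$ on all of $G$. So Claim 2 applies to $g(x):=ax-av-1$, and for large $k$ we obtain

$$
av<ax<av+1\qquad\text{on }C_k .
$$

Thus $\operatorname{proj}_xC_k$ lies in the interior of a split. $\square$

Counting the cuts used in this proof gives a slightly stronger statement.

**Corollary 2** *If $P\subseteq\mathbb R^{m+n}$ is a rational polyhedron and $m\ge1$, then $\mathcal L^{m-1}(\mathcal S^k(P))=P_I$ for some $k\in\mathbb N$.*

*Proof* If $P_I=\emptyset$, Theorem 2 suffices. Otherwise, say that an inequality has *depth* at most $t$ if it is valid for $\mathcal L^t(\mathcal S^k(P))$ for all large $k$. In both cases above, $f\le0$ is a cut for every subset of $P$ that satisfies the auxiliary inequalities $g+\tau f\le0$ of Claim 2.

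If $G=\emptyset$, the depth is $0$ by Theorem 2. It is also $0$ in Case 2, because the auxiliary inequality is strict on $P_I$ and the final cut is a split cut.

In Case 1 we have $d=\dim G\ge1$, and the faces of the auxiliary inequalities project onto the facets of $G$. If $d=1$, these facets are integral points, which fall under Case 2, and $L$ is a split. So the depth is $0$ once more. By induction on $d$, the depth in Case 1 is at most $d-1\le m-1$. $\square$

The example of Cook et al. [5, Example 2] illustrates both cases. Up to a scaling of $y$, it is the polytope $P\subseteq\mathbb R^{2+1}$ with vertices

$$
(0,0,0),\quad(2,0,0),\quad(0,2,0),\quad(1/2,1/2,1).
$$

For the inequality $y\le0$, the set $G$ is the lattice-free triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$, so Case 1 applies. Each edge of $G$ has an integral midpoint, so the three auxiliary inequalities fall under Case 2. Cook et al. showed that $y\le0$ is valid for no $\mathcal S^k(P)$. Hence the exponent $m-1$ in Corollary 2 cannot be lowered when $m=2$.

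## 4 Proofs of the auxiliary lemmas

**Lemma 2** *Let $D\subseteq\mathbb R^m$ be a nonempty rational polyhedron without integral points. After a unimodular change of coordinates, there is $d\geq1$ such that the projection of $D$ onto the first $d$ coordinates is a polytope without integral points.*

*Proof* Write $D=D_0+\operatorname{cone}\{r_1,\dots,r_s\}$, where $D_0$ is a polytope and $r_1,\dots,r_s\in\mathbb Z^m$. By Observation 1, we may assume that the vectors $r_i$ span $\{0\}^d\times\mathbb R^{m-d}$. Then $D$ and $D_0$ have the same projection onto the first $d$ coordinates, and this projection is a polytope.

Suppose that some $x\in D$ has $x_1,\dots,x_d\in\mathbb Z$. Then $x+\sum_i\lambda_ir_i$ is integral for suitable real numbers $\lambda_i$. So is $x+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)r_i$, and this point belongs to $D$, a contradiction. The same argument excludes $d=0$. $\square$

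**Lemma 3** *Let $R$ be a rational polyhedron and let $g,h_1,\dots,h_s$ be rational affine functions. Suppose that $\{z\in R:h_1(z)=\dots=h_s(z)=0\}$ is nonempty and that $g\le0$ on this set. Then there are $\lambda_1,\dots,\lambda_s\in\mathbb Q$ such that $g\le\sum_i\lambda_ih_i$ on $R$.*

*Proof* Let $R=\{z:Az\le b\}$. The feasible system $Az\le b$, $\pm h_i(z)\le0$ implies $g(z)\le0$. By the affine form of Farkas' lemma [12, Corollary 7.1h], there are a rational vector $p\ge0$ and rational numbers $\sigma\ge0$ and $\lambda_1,\dots,\lambda_s$ such that

$$
g(z)=p(Az-b)-\sigma+\sum_i\lambda_ih_i(z)\qquad\text{for all }z .
$$

On $R$ we have $p(Az-b)-\sigma\le0$. $\square$
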